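# An elementary proof of the bounds and convexity of the reproduction number in meta-population models with inverse M-matrix mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Poghotanyan et al. (J Math Biol 77:1795–1831, 2018) showed that the effective reproduction number $\mathscr R_v$ of a meta-population lies between its values under proportionate and isolated mixing. They assume that the mixing matrix $C$ is stochastic and irreducible, that contacts are reciprocal, and that $C^{-1}$ exists and has no positive off-diagonal entry. We prove this theorem in a few lines from a geometric series and the inequality $t+1/t\ge2$. The proof uses no eigenvector, variational principle or positive definiteness, and it does not need irreducibility. The same device proves their theorem that $\mathscr R_v$ is convex in the vaccination coverage when $C\ge0$ has an inverse with this sign pattern, and strictly convex at a fixed number of doses if $C$ is also irreducible. If, in addition, $C$ is diagonally symmetrizable, it gives the optimal allocation of vaccine in closed form whenever that allocation is interior.

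**Keywords** Meta-population model; Reproduction number; Inverse M-matrix; Convexity; Vaccination strategy

## 1 Introduction

The ability of a pathogen to invade a structured population depends on who contacts whom. Because contact patterns are seldom known exactly, it is useful to have estimates of the reproduction number that hold for a whole class of them. Poghotanyan et al. (2018) obtained such estimates for reciprocal, irreducible mixing matrices whose inverses have nonpositive off-diagonal entries. Their main result (their Theorem 4.1) states that proportionate and isolated mixing give lower and upper bounds for $\mathscr R_v$. They also established the convexity of $\mathscr R_v$ (their Theorem 4.2) and solved the vaccine allocation problem for two sub-populations (their Theorem 3.2).

Their lower bound is deduced from an inf–sup formula for the spectral radius, and their convexity result from a convexity theorem, both quoted from Friedland (1980/81). Lower bounds of this form go back to Friedland and Karlin (1975). Gao and Dong (2019) derived the corresponding bounds for a patch model from Karlin's monotonicity theorem and a limit of fast dispersal.

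The shortest earlier route known to us is spectral. Reciprocity makes $C$ diagonally similar to a symmetric matrix $S$, and the theory of M-matrices shows that $S$ is positive definite (Berman and Plemmons 1994, Chapter 6). One then applies the Rayleigh principle to $S^{1/2}DS^{1/2}$, where $D$ is the diagonal matrix of sub-population reproduction numbers. For convexity in this symmetrizable setting, see Cairns (1989) and Delmas et al. (2022). The route relies on the spectral theorem and the definiteness theorem, and it does not cover the convexity theorem for non-symmetrizable $C$.

The proof given here needs none of these results. A geometric series produces a positive vector $y$ that bounds each sub-population reproduction number by a linear combination of the ratios $y_j/y_i$. Averaging these bounds pairs each ratio with its reciprocal, and the lower bound follows. Convexity follows by taking the geometric mean of two such vectors.

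The individual devices are classical. The quotients that we use appear in the Collatz–Wielandt formula and in Friedland's formula. Pairing reciprocal ratios is the discrete Picone identity, and Chen et al. (2019) apply the arithmetic–geometric mean inequality to similar ratios. Geometric means are the standard tool in the circle of results around Kingman (1961); see Cohen (1981), Elsner (1984) and Nussbaum (1986). Our contribution is to apply these devices directly to $C^{-1}$, so that no spectral inequality has to be quoted beyond the row-sum bound.

Section 2 sets out the model and hypotheses. Section 3 states the result for two sub-populations. Section 4 contains the main theorems and the proofs of the bounds and of convexity, and Sect. 5 is a discussion. The formulae for optimal allocations are proved in the Appendix.

## 2 Description of the problem

Sub-population $i=1,\dots,n$ has size $N_i>0$, contact rate $a_i>0$ and unvaccinated fraction $q_i=1-p_i\in[0,1]$. A proportion $c_{ij}$ of its contacts is with sub-population $j$. In the SIR model of Poghotanyan et al. (2018), the reproduction numbers of the sub-populations and of the meta-population are

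$$
\mathscr R_{0i}=\rho a_i,\qquad \mathscr R_{vi}=\mathscr R_{0i}q_i,\qquad 
\mathscr R_v(q)=r\big(\operatorname{diag}(\mathscr R_{v1},\dots,\mathscr R_{vn})\,C\big).
$$

Here $\rho>0$ is a constant, $C=(c_{ij})$, and $r$ denotes the spectral radius. The basic reproduction number is $\mathscr R_0=\mathscr R_v(1,\dots,1)$.

Throughout, $C$ is nonnegative. The usual conditions on a mixing matrix (Busenberg and Castillo-Chavez 1991) are

$$
\sum_{j}c_{ij}=1, \tag{2.1}
$$

$$
\omega_ic_{ij}=\omega_jc_{ji},\qquad\text{where }\ \omega_i=\frac{a_iN_i}{\sum_l a_lN_l}. \tag{2.2}
$$

Condition (2.2) says that contacts are reciprocal. We assume these two conditions only where stated. The principal hypothesis is

**(H)** $C$ is nonnegative and invertible, and $B=C^{-1}=(b_{ij})$ satisfies $b_{ij}\le0$ for $i\ne j$.

Equivalently, $C$ is the inverse of an M-matrix; in the terminology of Poghotanyan et al., $-C^{-1}$ is essentially nonnegative.

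Let $N=\sum_iN_i$ and $\ell(q)=\sum_iN_iq_i$. An allocation $q\in[0,1]^n$ uses $\eta=N-\ell(q)$ doses. With $\bar\eta=N-\eta$, the two allocation problems are:

**(I)** Minimize $\mathscr R_v$ on $\Omega(\bar\eta)=\{q\in[0,1]^n:\ell(q)=\bar\eta\}$.

**(II)** Minimize $\eta$ subject to $\mathscr R_v(q)\le1$.

### 2.1 Notation

- Inequalities between vectors or matrices hold entry by entry, and $\mathbf 1=(1,\dots,1)^T$.
- For a vector $d\ge0$, we write $D=\operatorname{diag}(d)$ and $r_C(d)=r(DC)=r(CD)$. Thus $\mathscr R_v=r_C(d)$ when $d_i=\mathscr R_{vi}$.
- For a vector $y>0$, the vector $\phi(y)$ has entries
$$
\phi_i(y)=\frac{(By)_i}{y_i}=\sum_j b_{ij}\frac{y_j}{y_i}.
$$
- We use two elementary facts about a nonnegative matrix $A$: its spectral radius is at most its largest row sum, and $\sum_{l\ge0}A^l$ converges if $r(A)<1$.
- For strict convexity and optimal allocations only, we also use the continuity of $r$ and the weak Perron–Frobenius theorem: if $A\ge0$, then $Ay=r(A)y$ for some nonzero $y\ge0$ (Horn and Johnson 2013, Theorem 8.3.1).

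## 3 Results for $n=2$ sub-populations

The following is Theorem 3.2 of Poghotanyan et al. (2018). Write $|C|$ for the determinant, and set

$$
\begin{aligned}
\kappa_1&=c_{22}\mathscr R_{02}\sqrt{N_1N_2}-N_2\sqrt{c_{12}c_{21}\mathscr R_{01}\mathscr R_{02}},\\
\kappa_2&=c_{11}\mathscr R_{01}\sqrt{N_1N_2}-N_1\sqrt{c_{12}c_{21}\mathscr R_{01}\mathscr R_{02}},
\end{aligned}
\qquad
\eta_0=N-\frac{\kappa_1N_1+\kappa_2N_2}{\max\{\kappa_1,\kappa_2\}}.
$$

The factors $\mathscr R_{0i}$ in the first terms stand outside the radicals, in agreement with the proof of their Proposition A.3.

**Theorem 3.1** (Optimal allocation for $n=2$) *Let $C>0$ and $|C|>0$. For each $\eta\in[0,N]$, Problem (I) has a unique solution. It lies in the open unit square if and only if $\kappa_1,\kappa_2>0$ and $\eta_0<\eta<N$. In that case the optimal coverages and the minimum of $\mathscr R_v$ are*

$$
(p_1^*,p_2^*)=(1,1)-\frac{(N-\eta)(\kappa_1,\kappa_2)}{\kappa_1N_1+\kappa_2N_2},
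\qquad
\min\mathscr R_v=\frac{|C|\mathscr R_{01}\mathscr R_{02}\sqrt{N_1N_2}\,(N-\eta)}{\kappa_1N_1+\kappa_2N_2}.
$$

This is a special case of Theorem 4.3 below; see Appendix A.2.

## 4 Results for $n\ge2$ sub-populations

### 4.1 Statements of the main results

**Theorem 4.1** (Bounds for $\mathscr R_v$) *Let $C$ satisfy (H), (2.1) and (2.2).*

**(a)** *For every $q\in[0,1]^n$,*

$$
\sum_{i=1}^n\omega_i\mathscr R_{vi}\ \le\ \mathscr R_v\ \le\ \max_i\mathscr R_{vi}. \tag{4.1}
$$

**(b)** *The lower bound is the reproduction number under proportionate mixing ($c_{ij}=\omega_j$), and the upper bound is that under isolated mixing ($C=I$).*

Taking $q=\mathbf 1$ gives the bounds for $\mathscr R_0$.

**Theorem 4.2** (Homogeneity and convexity) *The function $\mathscr R_v(q)$ is homogeneous of degree one. If $C$ satisfies (H), it is convex on $[0,1]^n$. If $C$ is also irreducible, it is strictly convex on every $\Omega(\bar\eta)$.*

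**Theorem 4.3** (Critical ray) *Let $C$ be irreducible and satisfy (H). Suppose that $m_ic_{ij}=m_jc_{ji}$ for some positive numbers $m_1,\dots,m_n$, and put*

$$
x_i=\sqrt{\frac{N_i}{m_i\mathscr R_{0i}}},\qquad k_i=\frac{\phi_i(x)}{\mathscr R_{0i}}.
$$

*Then $\ell(k)>0$, and the following hold.*

**(i)** *$\mathscr R_v(q)\ge\ell(q)/\ell(k)$ on $[0,1]^n$, with equality if and only if $q$ is a multiple of $k$.*

**(ii)** *For each $\bar\eta\in[0,N]$, Problem (I) has a unique solution. It lies in $(0,1)^n$ if and only if $k>0$ and $0<\bar\eta<\ell(k)/\max_ik_i$. In that case it equals $\bar\eta k/\ell(k)$, and the minimum is $\bar\eta/\ell(k)$.*

**(iii)** *If $k\in[0,1]^n$, the minimum in Problem (II) is $N-\ell(k)$.*

Under (2.2) we may take $m_i=\mathscr R_{0i}N_i$, and then

$$
k=C^{-1}\big(1/\mathscr R_{01},\dots,1/\mathscr R_{0n}\big)^T. \tag{4.2}
$$

### 4.2 Upper and lower bounds

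**Lemma 4.4** *Assume (H). If $d\ge0$ and $s>r_C(d)$, then $d\le s\phi(y)$ for some $y>0$.*

*Proof* Let $y=\sum_{l\ge0}(CD/s)^l\,C\mathbf 1$. Since $C$ has no zero row, $y\ge C\mathbf 1>0$. Multiplying $y=C\mathbf 1+CDy/s$ by $sB$ gives $sBy=s\mathbf 1+Dy\ge Dy$. Now divide the $i$th entry by $y_i$. ∎

*Proof of Theorem 4.1* Put $d_i=\mathscr R_{vi}$. The row sums of $DC$ are the $d_i$, which gives the upper bound.

With $W=\operatorname{diag}(\omega)$, conditions (2.1) and (2.2) read $C\mathbf 1=\mathbf 1$ and $WC=C^TW$. Hence $B\mathbf 1=\mathbf 1$ and $B^TW=WB$; that is, $\omega_ib_{ij}$ is symmetric in $i$ and $j$. For any $s>\mathscr R_v$, Lemma 4.4 gives $y>0$ with

$$
\frac1s\sum_i\omega_id_i
\le\sum_{i,j}\omega_ib_{ij}\frac{y_j}{y_i}
=\sum_{i,j}\omega_ib_{ij}\cdot\frac12\Big(\frac{y_j}{y_i}+\frac{y_i}{y_j}\Big)
\le\sum_{i,j}\omega_ib_{ij}=1. \tag{4.3}
$$

The second inequality holds term by term: the bracket equals $2$ when $i=j$, and when $i\ne j$ it is at least $2$ while $b_{ij}\le0$. As $s>\mathscr R_v$ was arbitrary, (a) follows.

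For (b), proportionate mixing gives $DC=d\,\omega^T$, which has rank at most one and trace $\sum_i\omega_id_i$. Isolated mixing gives $DC=D$. ∎

**Remarks**

(i) Hypothesis (H) cannot simply be omitted. If two groups with $\omega_1=\omega_2$ contact only each other, then $\mathscr R_v=\sqrt{\mathscr R_{v1}\mathscr R_{v2}}$, which is below the arithmetic mean unless $\mathscr R_{v1}=\mathscr R_{v2}$.

(ii) Condition (2.2) can be weakened to $\omega^TC=\omega^T$, as in the asymmetric setting of Gao and Dong (2019). In (4.3), use instead $y_j/y_i\ge1+\log y_j-\log y_i$, which is an equality for $i=j$. The logarithms cancel on summation, because $B\mathbf 1=\mathbf 1$ and $\omega^TB=\omega^T$.

### 4.3 Convexity

**Lemma 4.5** *Assume (H), and let $s,s'>0$.*

**(i)** *If $0\le d\le s\phi(w)$ for some $w>0$, then $r_C(d)\le s$.*

**(ii)** *For any $y,z>0$ there is $w>0$ such that $s\phi(y)+s'\phi(z)\le(s+s')\phi(w)$. The two sides are different vectors unless $\phi(y)=\phi(z)$.*

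*Proof* (i) Multiplying $Dw\le sBw$ by $C$ gives $CDw\le sw$. So the matrix with entries $(CD)_{ij}w_j/w_i$, which is similar to $CD$, has row sums at most $s$.

(ii) Let $t=s/(s+s')$ and $w_i=y_i^tz_i^{1-t}$. By the arithmetic–geometric mean inequality,

$$
\frac{w_j}{w_i}\le t\,\frac{y_j}{y_i}+(1-t)\frac{z_j}{z_i},
$$

with equality exactly when $y_j/y_i=z_j/z_i$, in particular when $i=j$. Multiply by $b_{ij}$ and sum over $j$. If equality results for every $i$, then $y_j/y_i=z_j/z_i$ whenever $b_{ij}\ne0$, so $\phi(y)=\phi(z)$. ∎

The next lemma is not needed for convexity itself, only for strictness.

**Lemma 4.6** *Let $C$ be irreducible and satisfy (H), and let $d\ge0$ be nonzero.*

**(i)** *We have $r_C(d)>0$, and $d=r_C(d)\phi(y)$ for some $y>0$.*

**(ii)** *If $s>0$, $w>0$, $d\le s\phi(w)$ and $d\ne s\phi(w)$, then $r_C(d)<s$.*

*Proof* We first check that $C>0$. A column $u$ of $C$ satisfies $u\ne0$ and $Bu\ge0$. If $u_i=0$, then $0\le(Bu)_i=\sum_{j:\,u_j>0}b_{ij}u_j$, which forces $b_{ij}=0$ whenever $u_j>0$. A zero entry of $u$ would therefore make $B$, and hence $C$, block triangular after reordering the indices. This contradicts irreducibility.

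(i) The trace of $CD$ is positive, so $r=r_C(d)>0$. Choose a nonzero $y\ge0$ with $CDy=ry$. Then $Dy\ne0$, so $y=CDy/r>0$. Applying $B$ gives $Dy=rBy$.

(ii) The vector $sBw-Dw$ is nonnegative and nonzero, so $C>0$ gives $CDw<sw$. All row sums in the proof of Lemma 4.5(i) are then below $s$. ∎

*Proof of Theorem 4.2* Homogeneity holds because $r(tA)=tr(A)$ for $t\ge0$. Since $d$ depends linearly on $q$, convexity will follow from

$$
r_C(d+e)\le r_C(d)+r_C(e),\qquad d,e\ge0. \tag{4.4}
$$

Take $s>r_C(d)$ and $s'>r_C(e)$. Lemmas 4.4 and 4.5(ii) give $y,z,w>0$ with

$$
d+e\le s\phi(y)+s'\phi(z)\le(s+s')\phi(w). \tag{4.5}
$$

By Lemma 4.5(i), $r_C(d+e)\le s+s'$. This proves (4.4).

Now let $C$ be irreducible, and let $d$ and $e$ be nonzero and not proportional. By Lemma 4.6(i), we may take $s=r_C(d)$ and $s'=r_C(e)$, with $d=s\phi(y)$ and $e=s'\phi(z)$. Then $\phi(y)\ne\phi(z)$, so the last two vectors in (4.5) differ. By Lemma 4.6(ii), inequality (4.4) is strict. Two distinct points of $\Omega(\bar\eta)$ are nonzero and not proportional, so strict convexity follows. ∎

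### 4.4 Example: the case of Jacquez mixing

For $0<\epsilon_i<1$, the preferred mixing of Jacquez et al. (1988) is

$$
c_{ij}=\epsilon_i\delta_{ij}+(1-\epsilon_i)\frac{(1-\epsilon_j)a_jN_j}{\sum_l(1-\epsilon_l)a_lN_l}.
$$

This matrix is positive and satisfies (2.1) and (2.2). It is a diagonal matrix plus a matrix of rank one. With $g_i=1/\epsilon_i-1>0$, the Sherman–Morrison formula gives

$$
b_{ij}=\frac{\delta_{ij}}{\epsilon_i}-\frac{g_ig_ja_jN_j}{\sum_lg_la_lN_l},
$$

which agrees with Proposition 4.12 of Poghotanyan et al. (2018). Thus (H) holds and Theorems 4.1–4.3 apply. By (4.2),

$$
k_i=\frac1{\epsilon_i\mathscr R_{0i}}-g_i\,\frac{\sum_jg_jN_j}{\sum_jg_j\mathscr R_{0j}N_j}.
$$

When all $\epsilon_i$ equal $\epsilon$, the limits $\epsilon\to0$ and $\epsilon\to1$ are proportionate and isolated mixing. Both bounds in (4.1) are therefore sharp within the class considered.

## 5 Discussion

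Lemma 4.4 and display (4.3) constitute the whole proof of the lower bound. The sign condition in (H) enters at a single step, where it reverses the inequality $t+1/t\ge2$. Because the vector $y$ comes from a geometric series, it is positive even when $C$ is reducible or some sub-populations are fully vaccinated. These cases need no approximation argument, either for the bounds or for convexity.

Poghotanyan et al. (2018) gave explicit optimal allocations for $n=2$ and for equal contact rates, and bounds otherwise. Under the hypotheses of Theorem 4.3, a weighted form of (4.3) gives the interior optimum for every $n$. Related allocation problems were studied by Cairns (1989), Hill and Longini (2003) and Duijzer et al. (2016), and we claim no priority for the formula itself. When $\bar\eta k/\ell(k)$ lies outside the unit cube, Theorem 4.3 shows that the optimum is unique and on the boundary, but it does not locate it.

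## A Appendix

### A.1 Proof of Theorem 4.3

As in the proof of Theorem 4.1, $m_ib_{ij}$ is symmetric in $i$ and $j$. The choice of $x$ gives $N_i=m_ix_i^2\mathscr R_{0i}$, so $\ell(k)=\sum_{i,j}m_ib_{ij}x_ix_j$.

(i) The case $q=0$ is immediate once $\ell(k)>0$ is known. Let $q\ne0$, $d_i=\mathscr R_{0i}q_i$ and $r=\mathscr R_v(q)$. By Lemma 4.6(i), $r>0$ and $d=r\phi(y)$ for some $y>0$. Then

$$
\frac{\ell(q)}{r}=\sum_i m_ix_i^2\phi_i(y)
=\sum_{i,j}m_ib_{ij}\cdot\frac12\Big(x_i^2\frac{y_j}{y_i}+x_j^2\frac{y_i}{y_j}\Big)
\le\sum_{i,j}m_ib_{ij}x_ix_j=\ell(k).
$$

This proves both $\ell(k)>0$ and the inequality. Equality forces $y_j/y_i=x_j/x_i$ whenever $b_{ij}\ne0$. Then $\phi(y)=\phi(x)$, and so $q=rk$. Conversely, if $q=sk$, then $s=\ell(q)/\ell(k)>0$ and $d=s\phi(x)$. Lemma 4.5(i) gives $r\le s$, so equality holds.

(ii) A solution $q^*$ exists by compactness and is unique by Theorem 4.2. Put $s=\bar\eta/\ell(k)$. The conditions in (ii) say exactly that $sk\in(0,1)^n$. When they hold, (i) shows that $q^*=sk$ and that the minimum is $s$.

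Conversely, suppose that $q^*\in(0,1)^n$, so that $s>0$. Let $r^*=\mathscr R_v(q^*)$, and write $\mathscr R_{0i}q_i^*=r^*\phi_i(y)$ by Lemma 4.6(i). For small $t>0$, the point $(1-t)q^*+tsk$ belongs to $\Omega(\bar\eta)$. Its vector of sub-population reproduction numbers is $(1-t)r^*\phi(y)+ts\phi(x)$. By Lemma 4.5, its reproduction number is at most $(1-t)r^*+ts$. Minimality of $r^*$ then gives $r^*\le s$. By (i), equality holds and $q^*=sk$, so $sk\in(0,1)^n$.

(iii) By (i), $\mathscr R_v(q)\le1$ implies $\ell(q)\le\ell(k)$, and $\mathscr R_v(k)=1$. ∎

### A.2 Proof of Theorem 3.1

If $C>0$ and $|C|>0$, then $C$ is irreducible, and

$$
B=\frac1{|C|}\begin{pmatrix}c_{22}&-c_{12}\\-c_{21}&c_{11}\end{pmatrix}
$$

has the signs required by (H). Theorem 4.3 applies with $(m_1,m_2)=(c_{21},c_{12})$. Since

$$
\frac{x_2}{x_1}=\sqrt{\frac{c_{21}N_2\mathscr R_{01}}{c_{12}N_1\mathscr R_{02}}},
$$

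we obtain

$$
k_1=\frac{c_{22}-c_{12}x_2/x_1}{|C|\mathscr R_{01}}
=\frac{\kappa_1}{|C|\mathscr R_{01}\mathscr R_{02}\sqrt{N_1N_2}}.
$$

By symmetry, $k_2$ is the same multiple of $\kappa_2$. Substituting into Theorem 4.3(ii), with $p_i=1-q_i$ and $\bar\eta=N-\eta$, gives the statement. ∎
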